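# How Much Training Makes a Policy Trustworthy: The Sample Complexity of Policy Identification for Every Profile of Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent training in an unknown Markov decision process should stop once it can vouch for its policy. How long this takes depends on the gaps between the values of optimal and suboptimal actions. We determine this dependence for discounted problems with a generative model, for every list of gaps and every tolerance, including zero. Our algorithm is not told the gaps, and its sample bound has no additive burn-in term. We prove a lower bound that matches it up to one logarithm, and up to a universal constant when the failure probability is polynomially small. With $S$ states and effective horizon $H$, only the $S$ smallest gaps pay the familiar factor $H^3$ in exact identification. All others pay $H^2$. In particular, with $A$ actions and smallest gap $g$, the optimal policy can be certified with $\tilde\Theta(SH^2(A+H)/g^2)$ samples.

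&nbsp;

A treatment schedule or a robot controller is often tuned under supervision and then left to run alone. Supervised trials are costly, so we would like to know how few of them can justify deployment.

Brunskill (2010), building on Even-Dar, Mannor and Mansour (2006), studied the rule that ends training when the error bounds on the state-action values leave only one possible policy. Let $H=1/(1-\gamma)$ and let $g$ be the smallest gap between a best and a second-best action. For rewards in $[0,1]$, her bound is $\tilde O(S^2AH^4/g^2)$ samples in total. She suggested that aiming at the policy may be cheaper than aiming at a preset accuracy in the values.

For bandits, the cost of identification is known to be the sum of the inverse squared gaps, up to logarithms (Even-Dar et al. 2006; Mannor and Tsitsiklis 2004). We give the corresponding formula for Markov decision processes (MDPs). Let $\Delta_1\le\dots\le\Delta_N$ be the gaps of the state-action pairs outside an optimal policy, let $\epsilon\ge0$ be the tolerance, and let $V_{max}$ be the largest possible value. The formula is

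$$\Phi=V_{max}^2\left[\sum_{i\le S}\frac{H}{(\Delta_i+\epsilon)^2}+\sum_{i>S}\frac{1}{(\Delta_i+\epsilon)(\Delta_i+\epsilon/H)}\right].\tag{1}$$

It reduces to the bandit formula when $H=1$. When all gaps vanish, it reduces to the minimax rate $SAH^3/\epsilon^2$ (Azar, Munos and Kappen 2013; Sidford et al. 2018; Agarwal, Kakade and Yang 2020; see also Zurek and Chen 2026).

The closest earlier result is by Zanette, Kochenderfer and Brunskill (2019), who showed that suboptimal actions can be cheaper than optimal ones. Expressed through gaps alone, their bound for exact identification is

$$\tilde O\Big(\sum_i H^2/\Delta_i^2+SH^3/g^2+S^2AH^2\Big).$$

Equation 1 improves on their results in three ways:

- It has no term quadratic in $S$.
- It charges the smallest gap once instead of $S$ times.
- It saves up to a factor $\sqrt H$ on gaps between $\epsilon/H$ and $\epsilon$.

Their full bound also uses variances, and can be smaller on nearly deterministic problems. Al Marjani and Proutiere (2021) give guarantees as the failure probability tends to zero. Wagenmaker, Simchowitz and Jamieson (2022) and Kone and Jamieson (2026) study identification in the episodic setting.

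## Background

An MDP has $S$ states, a finite set of actions at each state, and a discount factor $\gamma\in[0,1)$. Each pair $x=(s,a)$ has a deterministic reward $r_x\in[0,R_{max}]$ and a transition row $P_x$. Both are unknown. A *query* to $x$ returns $r_x$ and an independent draw from $P_x$. We put $V_{max}=HR_{max}$. Policies are stationary and deterministic.

The gap of $x=(s,a)$ is $\Delta_x=V^*(s)-Q^*(s,a)$. Fix an optimal policy $\pi^*$. The sorted gaps $\Delta_1\le\dots\le\Delta_N$ of the $N\ge1$ pairs that it does not use form the *gap profile*. With $A$ actions at every state, $N=S(A-1)$ and $\Delta_1=g$.

A policy $\pi$ is **$\epsilon$-correct** if $\Delta_{s,\pi(s)}\le\epsilon$ for all $s$. This is the kind of tolerance Brunskill uses to handle ties. It is **$\epsilon$-optimal** if $V^\pi\ge V^*-\epsilon$ at all states, which implies that it is $\epsilon$-correct. For $\epsilon=0$ both mean that $\pi$ is optimal. An algorithm is **sound** if, on every MDP, the probability that it stops with a policy that is not $\epsilon$-correct is at most $\delta$.

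In all algorithms, lemmas and proofs we divide rewards, gaps and $\epsilon$ by $V_{max}$. Then $r_x\in[0,1/H]$ and $V^*\in[0,1]$.

Let $G^\pi=(I-\gamma P^\pi)^{-1}$. Its entries are nonnegative and its rows sum to $H$. For a function $f$ on pairs, $G^\pi f$ means $G^\pi$ applied to $s\mapsto f_{s,\pi(s)}$. Hats denote quantities computed from empirical transition rows. Norms are maximum norms, and $O(\cdot)$ hides only universal constants.

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $e^L$ with probability at most $e^{-L}$. It gives the maximal form of Hoeffding's inequality (see Howard et al. 2020). If $f$ takes values in an interval of length $w$, and $\hat P_n$ is the empirical law of the first $n$ draws from $P$, then

$$\Pr\big(\exists n'\ge n:\ |(\hat P_{n'}-P)f|>t\big)\le2e^{-2nt^2/w^2}.\tag{2}$$

## Optimal Policy Identification

Algorithm 1 halves its error bounds in each phase and discards the actions that they rule out. This outer loop is standard action elimination. The savings come from how each phase gathers its samples.

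A phase has an accuracy $\lambda$, a confidence parameter $L$ and a working MDP $M'$, and it uses fresh data. If $n_x$ samples of row $x$ have been drawn, define

$$b_x=\frac{4L}{\lambda n_x},\qquad U=\max_\pi\hat G^\pi(r+2b).\tag{3}$$

Thus $U$ is the optimal value of the empirical model with rewards $r+2b$. We call a policy that attains it at all states *optimistic*. Every sampled row will have at least $n_0=\lceil4L/\lambda^2\rceil$ samples, so $b_x\le\lambda$.

---

**Algorithm 1** IdentifyPolicy$(\epsilon,\delta)$

Make every pair active. For $j=1,2,\dots$:

1. Let $k$ be the number of active pairs minus $S$. If $k=0$ or $2^{1-j}\le\epsilon$, return any policy made of active pairs.
2. Set $\lambda=2^{-j}/40$ and $L=\ln(20Nj^2/\delta)$.
3. If $k>S$, let $M'$ be the MDP restricted to the active pairs, and sample it with Algorithm 2. If $k\le S$, let $M'$ be the contracted MDP, and sample it as in Lemma 5.
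4. Compute $\tilde Q_x=r_x+\gamma\hat P_xU$ for the active pairs in $M'$.
5. Deactivate each such $(s,a)$ with $\tilde Q_{s,a}+10\lambda<\max_{a'\text{ active}}\tilde Q_{s,a'}-10\lambda$.

---

The *contracted MDP* skips the states whose action is already settled. Xu, Ma and Du (2021) used rollouts through settled states to improve episodic regret bounds, and we adapt that idea.

Let $K$ be the set of states with at least two active actions. The contracted MDP has the states in $K$, with their active actions and rewards. It also has two absorbing states $\oplus$ and $\ominus$ with rewards $1/H$ and $0$. The rows of these two states are known, and we set $b=0$ there.

To sample row $x$, query $x$ to obtain a state $s'$. While $s'\notin K$, do the following:

- Query the only active action at $s'$, obtaining a reward $r$ and a state $s''$.
- Flip a coin with heads probability $1/H$.
- On heads, stop, and return $\oplus$ with probability $Hr$ and $\ominus$ otherwise. On tails, replace $s'$ by $s''$.

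If the loop reaches $K$, return $s'$.

## Bounding the Transition Model Error

We need each row to be accurate only on the single function $V^*$. This is why no factor $S$ appears.

**Lemma 1.** *Fix a row $x$, a function $V$ with values in $[0,1]$, and $\lambda\in(0,1]$. With probability at least $1-4e^{-L}$, for all sample sizes $n_x\ge1$,*

$$|(\hat P_x-P_x)V|\le\lambda\min\{\mathrm{Var}_{\hat P_x}V,\ \mathrm{Var}_{P_x}V\}+b_x.\tag{4}$$

*Proof.* Let $X_i$ be the value of $V$ at the $i$th draw minus $P_xV$, and let $\bar X$ be the average of the first $n_x$ of these. Fix a sign and put $y_i=\pm\lambda X_i/2$.

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the product $\prod_i e^{y_i-y_i^2}$ is a supermartingale. Ville's inequality for both signs gives

$$|\bar X|\le\tfrac\lambda2\big(\mathrm{Var}_{\hat P_x}V+\bar X^2\big)+\tfrac12b_x.$$

Using $\bar X^2\le|\bar X|$ and rearranging gives the first bound. Since $\mathbb Ee^{y_i}\le1+\mathbb Ey_i^2$, the product $\prod_i e^{y_i-\mathbb Ey_i^2}$ is also a supermartingale, and it gives the second. $\square$

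Call an empirical model **accurate** if Equation 4 holds for $V=V^*$ at every row.

The next lemma is a form of the total variance argument of Lattimore and Hutter (2012) and Azar et al. (2013).

**Lemma 2.** *Let $P$ be a stochastic matrix, $G=(I-\gamma P)^{-1}$, and $V$ a function with values in $[0,1]$. Put $d=V-\gamma PV$. Then $G(\gamma\mathrm{Var}_PV)\le2Gd_+$.*

*Proof.* Pointwise,

$$\gamma\mathrm{Var}_PV\le\gamma P(V^2)-(\gamma PV)^2=(\gamma P-I)V^2+d\,(V+\gamma PV)\le(\gamma P-I)V^2+2d_+.$$

Apply $G$ and drop the term $-V^2$. $\square$

We now show that the optimistic policy can collect large true gaps only where it also collects large bonuses. Both are measured in the empirical model, so the algorithm can see where the bonuses are collected.

**Lemma 3.** *Let $\lambda\le1/8$, let the empirical model be accurate, and let $\pi$ be optimistic. Then*

$$V^*-4\lambda\le U\le V^*+4\lambda+4\hat G^\pi b,\qquad \hat G^\pi\Delta\le16\lambda+8\hat G^\pi b.\tag{5}$$

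*Proof.* Take any policy, write $\hat G$ for its empirical matrix, and put $\xi=\gamma(\hat P-P)V^*$. Along this policy,

$$V^*-\gamma\hat PV^*=r+\Delta-\xi.$$

Accuracy, Lemma 2 and $\hat Gr\le1$ give

$$\hat G|\xi|\le2\lambda\big(1+\hat G\Delta+\hat G|\xi|\big)+\hat Gb.$$

We solve for $\hat G|\xi|$ and use $V^*=\hat G(r+\Delta-\xi)$ to obtain

$$|\hat Gr+\hat G\Delta-V^*|\le4\lambda+\tfrac12\hat G\Delta+2\hat Gb.$$

For $\pi^*$ the gaps vanish, so $U\ge\hat G^{\pi^*}(r+2b)\ge V^*-4\lambda$. For the optimistic policy,

$$U\le V^*-\tfrac12\hat G^\pi\Delta+4\lambda+4\hat G^\pi b.$$

These two inequalities imply Equation 5. $\square$

In particular, if $\hat G^\pi b\le\lambda$ at all states, then $\|U-V^*\|\le8\lambda$. It remains to reach this condition cheaply.

## Allocating the Samples

Algorithm 2 finds a state where the condition fails. It then gives each pair credit in proportion to its share of the bonus collected from that state.

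---

**Algorithm 2** Allocate$(M',\lambda,L)$

Draw $n_0$ samples of each row, and set $c_x=n_x=n_0$. Repeat:

1. Compute an optimistic policy $\pi$. If $\hat G^\pi b\le\lambda$ at all states, stop.
2. Choose $s_0$ with $(\hat G^\pi b)(s_0)>\lambda$. For $x=(s,\pi(s))$, set $w_x=\hat G^\pi(s_0,s)\,b_x/(\hat G^\pi b)(s_0)$. Set $w_x=0$ for all other pairs.
3. Replace $c$ by $c+tw$, for the least $t$ at which some $c_x$ reaches $2n_x$. Double the sample of each such row.

Ties are broken by a fixed rule.

---

Charging bonuses against gaps is familiar from regret analysis (Simchowitz and Jamieson 2019). Here a quadratic potential shows that the algorithm competes with an allocation that knows the gaps.

**Lemma 4.** *Let $\lambda\le1/8$, and define*

$$\mu_x=n_0+\frac{L}{\lambda(\Delta_x+\lambda/H)},\qquad B=\sum_{x\in M'}\mu_x.$$

*As long as every empirical model that Algorithm 2 has used is accurate, $\sum_xn_x\le400B$.*

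*Proof.* At the state $s_0$, Lemma 3 gives

$$\hat G^\pi(\Delta+\lambda/H)\le17\lambda+8\hat G^\pi b\le25\,\hat G^\pi b.$$

Equivalently, $\sum_xw_x(\Delta_x+\lambda/H)/b_x\le25$. By the definitions of $b_x$ and $\mu_x$, this implies $\sum_xw_xn_x/\mu_x\le100$.

Let $T=\sum_xc_x$ and $\Gamma=\sum_xc_x^2/\mu_x$. We always have $n_x\le c_x\le2n_x$. As $t$ grows in step 3, $T$ grows at rate 1, while $\Gamma$ grows at rate

$$2\sum_xw_xc_x/\mu_x\le400.$$

Initially $\Gamma\le T$, because $\mu_x\ge n_0$. So $\Gamma\le400T$ throughout. By Cauchy–Schwarz, $T^2\le B\Gamma\le400BT$. $\square$

Each pass doubles some row. With accurate models, the algorithm therefore stops after at most $\log_2(400B)$ doublings per row. A pass solves one known MDP and one linear system.

Lemma 4 charges about $LH/\lambda^2$ for every state. When few decisions remain, contraction avoids this. A contracted sample may take many queries, but a row with expensive samples often leads to an absorbing state. Such a row is used few times by any trajectory, and so needs few samples.

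**Lemma 5.** *Suppose $\pi^*$ is active and $\lambda\le1/8$. Then the contracted MDP has the same $Q^*$ as the original on the active pairs of $K$.*

*Let $\ell=\lceil8L/\lambda^2\rceil$. Sample each of these rows until $n_x/H+z_x\ge\ell$, where $z_x$ counts the outcomes in $\{\oplus,\ominus\}$. Then $n_x\ge n_0$, and $\hat G^\pi b\le\lambda$ for every $\pi$. Each row takes $O(LH/\lambda^2)$ queries, except with probability $e^{-L}$.*

*Proof.* Put $V^*(\oplus)=1$ and $V^*(\ominus)=0$. The only active action at a state $s'\notin K$ is optimal, so

$$V^*(s')=\tfrac1H(Hr)+\big(1-\tfrac1H\big)PV^*.$$

Hence $V^*$ is a bounded martingale along the sampling loop, which ends almost surely. The returned state therefore has expected value $P_xV^*$. So $V^*$ solves the Bellman equation of the contracted MDP, with the same $Q^*$.

Each sample adds at most 2 to $n_x/H+z_x$. Thus $n_x\ge\ell/2$, which gives $n_x\ge n_0$. With $\kappa_x=z_x/n_x$, the stopping rule gives

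$$b_x\le\tfrac\lambda2\big(1/H+\kappa_x\big).$$

A trajectory enters an absorbing state at most once, so $\hat G^\pi\kappa\le1$, where $\kappa=0$ at the absorbing states. It follows that $\hat G^\pi b\le\lambda$.

The queries for a row consist of $n_x\le\ell H+1$ initial queries and one query per coin flip. Sampling ends no later than the $\ell$th head. By the Chernoff bound, $\lceil2\ell H\rceil$ flips contain fewer than $\ell$ heads with probability at most $e^{-\ell/4}\le e^{-L}$. $\square$

## Convergence to Optimal

In normalized units, write

$$\psi_i=\frac H{(\Delta_i+\epsilon)^2},\qquad\varphi_i=\frac1{(\Delta_i+\epsilon)(\Delta_i+\epsilon/H)}.$$

Both sequences are nonincreasing, $\varphi_i\le\psi_i$, and $\Phi=\sum_{i\le S}\psi_i+\sum_{i>S}\varphi_i$.

**Theorem 1.** *For any $\epsilon\in[0,V_{max})$ and $\delta\in(0,1)$, Algorithm 1 is sound. If $\Delta_1+\epsilon>0$, then with probability at least $1-\delta$ it returns an $\epsilon$-correct policy after*

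$$O\!\left(\Phi\cdot\Big[\ln\frac{2N}\delta+\ln\ln\frac{8V_{max}}{\Delta_1+\epsilon}\Big]\right)$$

*queries.*

*Proof.* We maintain the following invariant: at the start of phase $j$, $\pi^*$ is active and every active gap is at most $2^{1-j}$. It holds for $j=1$.

Assume it at phase $j$ and condition on the past. The working MDP has optimal value $V^*$ and at most $2k\le2N$ sampled rows. The events of Lemmas 1 and 5 thus fail with probability at most $10Ne^{-L}=\delta/(2j^2)$. These probabilities sum to less than $\delta$, and we assume that no failure occurs.

By Lemma 4 or Lemma 5, sampling ends with $\hat G^\pi b\le\lambda$. Lemma 3 and Equation 4 then give

$$|\tilde Q_x-Q^*_x|\le8\lambda+\lambda/4+b_x\le10\lambda.$$

No optimal action is deactivated, and every survivor has gap at most $40\lambda=2^{-j}$. This proves the invariant, and hence soundness.

We now count queries. Write $\lambda_j$ and $L_j$ for the parameters of phase $j$, and let

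$$I_j=\{i:\Delta_i+\epsilon\le160\lambda_j\}.$$

This is an initial segment of the profile. Phase $j$ takes samples only if $\epsilon<2^{1-j}$. In that case all $k\ge1$ active pairs outside $\pi^*$ belong to $I_j$.

If $k\le S$, the phase costs $O(L_jkH/\lambda_j^2)$ by Lemma 5.

If $k>S$, we use Lemma 4. Each of the $S$ pairs of $\pi^*$ has $\mu_x=O(L_jH/\lambda_j^2)$. For $i\in I_j$, both $\lambda_j$ and $\Delta_i+\lambda_j/H$ are at least $(\Delta_i+\epsilon/H)/160$. The corresponding pair thus has $\mu_x=O\big(L_j/(\lambda_j(\Delta_i+\epsilon/H))\big)$.

In both cases the cost of the phase is at most a constant times

$$L_j\left[\sum_{i\in I_j,\ i\le S}\frac H{\lambda_j^2}+\sum_{i\in I_j}\frac1{\lambda_j(\Delta_i+\epsilon/H)}\right].$$

Index $i$ appears only while $\lambda_j\ge(\Delta_i+\epsilon)/160$. Summing the geometric series in $j$, its two contributions are $O(\psi_i)$ and $O(\varphi_i)$. The total is therefore $O(\Phi\max_jL_j)$. Finally, $I_j$ is nonempty only for $j\le\log_2(4/(\Delta_1+\epsilon))$, which bounds $L_j$. $\square$

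## Guaranteeing Future Performance

For $\epsilon>0$, an $\epsilon$-correct policy can lose up to $H\epsilon$ in total. We now show that an $\epsilon$-optimal policy has the same sample complexity, apart from the logarithm, in the customary range $\epsilon\le R_{max}$.

The difficulty is that the rows must now be accurate on a value function that depends on the data, and adaptive allocation can bias them. We audit the rows and replace those that fail. A discarded sample no longer enters later models, and this will let us multiply the probabilities of successive failures.

Let $0<\epsilon\le1/H$, and set

$$\lambda=\epsilon/32,\qquad\tau=32\lambda^2\le\lambda/H,\qquad L=C\ln\frac{2N}{\delta\epsilon},$$

where $C$ is a sufficiently large universal constant. Let $V_0$ be a fixed reference function.

For an empirical model with all $n_x\ge n_0$, let $W$ be its optimal value under the *pessimistic* rewards $r-b$. Let $Y$ be $W-V_0$ clipped to $[-16\lambda,16\lambda]$. Call row $x$ **overfit** if $|(\hat P_x-P_x)Y|>3\tau$.

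The next lemma uses the absorbing-state device of Agarwal et al. (2020).

**Lemma 6.** *Fix $n\ge n_0$, and fix the samples and counts of every row except $x$. The probability that $x$ is overfit for some sample size $n_x\ge n$ is at most $e^{-4Ln/n_0}$.*

*Proof.* Let $x=(s,a)$. Let $W^u$ solve the pessimistic Bellman equations at all states other than $s$, with $W^u(s)=u$. This function does not depend on row $x$. By contraction it is unique and 1-Lipschitz in $u$. Also $W=W^{W(s)}$, and $|W(s)|\le1$ because $|r-b|\le1/H$.

Cover $[-1,1]$ to within $\tau$ by $\lceil1/\tau\rceil$ points $u$. Apply Equation 2 to each clipped function $W^u-V_0$, with $t=\tau$ and $w=32\lambda$. All the errors are at most $\tau$, except with probability

$$2\lceil1/\tau\rceil e^{-2n\lambda^2}\le2\lceil1/\tau\rceil e^{-8Ln/n_0}\le e^{-4Ln/n_0}.$$

Moving from the nearest grid point to $W(s)$ adds at most $2\tau$. $\square$

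The procedure has three steps.

1. Run Algorithm 1 with $(\epsilon,\delta/2)$ and keep its final active set. If $k=0$, return the remaining policy.
2. With the new $\lambda$ and $L$, form and sample $M'$ as in step 3 of Algorithm 1. Let $V_0$ be the resulting $U$.
3. Sample $M'$ again in the same way with fresh data, and return an optimal policy of the pessimistic model.

When $k>S$, the run of Algorithm 2 in step 3 is audited. Each row has a separate holdout of $n_0$ samples, with empirical law $P'_x$. Whenever the algorithm is about to stop, it computes $Y$ and tests the rows in order for

$$|(\hat P_x-P'_x)Y|\le4\tau.$$

If all rows pass, it stops. At the first failure it replaces that row's samples and holdout by fresh ones, keeps $n_x$ and $c_x$, and resumes.

**Theorem 2.** *Let $0<\epsilon\le R_{max}$. With probability at least $1-\delta$, this procedure returns an $\epsilon$-optimal policy after*

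$$O\!\left(\Phi\,\ln\frac{2NV_{max}}{\delta\epsilon}\right)$$

*queries.*

*Proof.* By the proof of Theorem 1, steps 1 and 2 succeed except with probability $3\delta/4$. Condition on their success. Then $\pi^*$ is active, all active gaps are at most $\epsilon$, and $\|V_0-V^*\|\le8\lambda$.

In particular $\Delta_i\le\epsilon$ for $i\le k$. It follows that $kH/\lambda^2=O(\Phi)$ when $k\le S$, and $B=O(L\Phi)$ when $k>S$. So step 2 costs $O(L\Phi)$.

We claim that, except with probability $\delta/4$, step 3 ends after $O(L\Phi)$ queries with an accurate model in which every row satisfies

$$|(\hat P_x-P_x)Y|\le5\tau,\qquad|(\hat P_x-P_x)(V_0-V^*)|\le\tau.\tag{6}$$

If $k\le S$, the rows are sampled independently of one another. The claim then follows from Lemmas 1, 5 and 6, Equation 2, and a union bound.

Suppose $k>S$, and let $D=\lfloor400B/n_0\rfloor\le1000NH$. Imagine that each row has a sequence of independent infinite sample streams, each with its own holdout. A replacement moves the row to its next stream. We use three events.

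*(a) The streams are accurate.* The first $D$ streams of every row satisfy Equation 4 for $V^*$, and the second inequality of Equation 6, at all sizes at least $n_0$. By Lemma 1 and Equation 2, this fails with probability $O(NDe^{-L})$.

*(b) The holdouts are accurate.* In the first $D$ audits, every holdout consulted satisfies $|(P'_x-P_x)Y|\le\tau$.

This is the usual argument for holdout reuse (Dwork et al. 2015). Fix one holdout, and consider the run in which its test is always declared passed. The functions $Y$ in that run are independent of the holdout, so Equation 2 applies to each of them. The real run presents the same functions up to and including the holdout's first failed test, and then discards it. A union bound gives failure probability $O(ND^2e^{-L})$.

*(c) Overfit rows have small total size.* Record a run as a word in the letters "double $x$" and "replace $x$". There are at most $4N$ letters. (Zhang et al. (2024) also take a union bound over doubling schedules, and obtain independence from the layers of a finite-horizon MDP.)

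Fix a word. It determines the stream and the count of every row at each position. Let its replacements discard samples of sizes $n^{(1)},\dots,n^{(F)}$, and put $\rho=\sum_in^{(i)}/n_0\ge F$. Let $E_i$ be the event that the $i$th replaced row is overfit in the model that the word specifies just before that replacement.

The events $E_{i+1},\dots,E_F$ do not involve the stream discarded at replacement $i$. We can therefore integrate out the discarded streams in order, applying Lemma 6 each time. This gives

$$\Pr(E_1\cap\dots\cap E_F)\le e^{-4L\rho}.$$

If the word has at most $D$ doublings and $\rho\ge D$, its length is at most $2\rho$. The sum of these probabilities over all such words is at most

$$\sum_{z\ge1}(4Ne^{-2L})^z=O(Ne^{-2L}).$$

Event (c) is that no such word has all its $E_i$ true.

For large $C$, the three events hold together except with probability $\delta/4$. On them, we show by induction along the run that there have been at most $D$ doublings and that every replaced row was overfit.

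Given this hypothesis, (c) implies $F\le\rho<D$. So the current streams are covered by (a), and the next audit is covered by (b). The proof of Lemma 4 is unaffected by replacements, so $\sum_xn_x\le400B$ continues to hold. Each doubling adds at least $n_0$ samples, so there are still at most $D$ doublings. By (b), a row that fails its test has error greater than $3\tau$, so it is overfit. This completes the induction.

The run therefore ends. It discards $\rho n_0<400B$ samples, and no more than that many holdout samples, so it costs $O(B)$. The last audit and (b) give the first inequality of Equation 6. The claim is proved.

It remains to evaluate the returned policy $\sigma$. Let $\pi$ be optimistic in the final model. By Lemma 3,

$$V^*-7\lambda\le U-3\hat G^\pi b\le W\le U\le V^*+8\lambda.$$

Hence no clipping occurs, and $Y=W-V_0$. Equations 4 and 6 give

$$(\hat P_x-P_x)W\le\lambda\mathrm{Var}_{P_x}V^*+b_x+6\tau.$$

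Along $\sigma$ we have $W=r-b+\gamma\hat PW$, and so

$$W\le r+\gamma PW+\lambda\gamma\mathrm{Var}_PV^*+6\tau.$$

In the true model, Lemma 2 gives $G^\sigma(\gamma\mathrm{Var}_PV^*)\le2G^\sigma(r+\Delta)=2V^*\le2$. Therefore

$$W\le V^\sigma+2\lambda+6H\tau\le V^\sigma+8\lambda,$$

and $V^\sigma\ge V^*-15\lambda\ge V^*-\epsilon$.

If $M'$ was contracted, extend $\sigma$ by the settled actions. The martingale argument of Lemma 5, applied to $V^\sigma$, shows that its values on $K$ are the same in both MDPs. From any other state it acts optimally until it reaches $K$, so it loses at most $\epsilon$ there as well. $\square$

## Sample Bounds

We now show that Equation 1 cannot be improved for any profile, provided the gaps and tolerance are at most a constant fraction of $V_{max}$.

**Theorem 3.** *Let $S\ge5$, $\gamma\ge1/2$, $\delta\le0.1$ and $\epsilon\ge0$. Let $0\le\Delta_1\le\dots\le\Delta_N$ be any list with $0<\Delta_i+\epsilon\le V_{max}/100$. There is an MDP with $S$ states and exactly this gap profile on which the following holds. If a sound algorithm stops within $T$ queries with probability at least $1-\delta$, then*

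$$T\ge c\,\Phi\ln(1/\delta),$$

*where $c>0$ is universal. If $N=S(A-1)$ and $\Delta_N\le R_{max}/4$, the MDP can be taken to have $A$ actions at every state.*

*Proof.* Let $m=\min\{N,\lfloor(S-2)/3\rfloor\}$, so that $\min\{S,N\}\le7m$.

*Construction.* There are $m$ triples of states $(u_k,h_k^0,h_k^1)$, with reward $1/(2H)$. The remaining states are absorbing. One of them, the *high* state, has value $3/4$. The others have value $1/4$, and one of these is called the *low* state.

At $u_k$, action 0 leads to $h_k^0$. Action 1 leads to the low state with probability $4\Delta_k/\gamma\le0.08$, and to $h_k^1$ otherwise.

We call the states $h_k^0,h_k^1$ *hosts*. A host action with parameters $(p,\theta)$ stays put with probability $1-p$. It moves to the high and low states with probabilities $p(1+\theta)/2$ and $p(1-\theta)/2$. Every host has a base action with parameters $(1/H,0)$.

Deal the indices $m+1,\dots,N'$ to the $2m$ hosts in rotation, where $N'=N$ for now. Index $i$ becomes an action with

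$$p_i=\frac{\Delta_i+\epsilon/H}{\Delta_i+\epsilon}\in[1/H,1],\qquad\theta_i=-\frac{4\Delta_i}{\gamma p_i}.$$

Note that $|\theta_i|\le8(\Delta_i+\epsilon)$. The value $1/2$ solves the Bellman equation at all states of the triples, and the gaps are the prescribed ones.

To have $A$ actions everywhere, take instead $N'=m+2m(A-1)\ge2N/7$. Use the indices $i>N'$ to fill the missing actions at the other states. Each is a copy of that state's optimal action, with its reward lowered by $\Delta_i$. Rewards remain nonnegative because $\Delta_i\le1/(4H)$.

*Alternatives.* Truncate the algorithm at $T$ queries. In each triple, select a host $h$ such that the following event $E$ has probability at least $0.45$: the algorithm stops, and its action at $u_k$ leads toward the *other* host.

Take any row $x$ of $h$, with parameters $(p,\theta)$. Put $\eta=\Delta_k+\epsilon$ if it is the base row, and $\eta=\Delta_i+\epsilon$ if it has index $i$. In both cases $\eta\ge\Delta_k+\epsilon$. Form a second MDP by changing $\theta$ to $\theta'=30\eta$ in this row alone.

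Repeating the changed action raises the value of $h$ above $1/2$ by

$$\frac{\gamma p\,\theta'/4}{1/H+\gamma p}\ge\frac{\theta'}{12}=2.5\eta.$$

Some action at $u_k$ therefore has value at least

$$\tfrac12-\Delta_k+\tfrac12(0.92)(2.5\eta)>\tfrac12+\epsilon.$$

The actions leading toward the other host have value at most $1/2$. By soundness, $E$ has probability at most $\delta$ in the second MDP.

*Change of measure.* Let $T_x$ be the number of queries to $x$, and let $P'_x$ be the changed row. For two models that differ in one row, Lemma 1 of Kaufmann, Cappé and Garivier (2016) states that

$$\mathbb E[T_x]\,\mathrm{KL}(P_x,P'_x)\ge\mathrm{kl}\big(\Pr(E),\Pr{}'(E)\big),$$

where kl is the binary relative entropy. The right side is at least $0.45\ln(1/\delta)-\ln2\ge0.1\ln(1/\delta)$. Bounding KL by the $\chi^2$ divergence,

$$\mathrm{KL}(P_x,P'_x)\le\frac{p(\theta-\theta')^2}{1-\theta'^2}\le1600\,p\eta^2.$$

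Here $p\eta^2$ equals $1/\psi_k$ for a base row and $1/\varphi_i$ for the row with index $i$.

*Summation.* In the $t$th complete round of dealing, each of the $m$ selected hosts receives an index at most $m+2mt$. Since $\varphi$ is nonincreasing, their dealt rows carry at least half of $\sum_{3m\le i\le N'}\varphi_i$. Thus

$$T\ge\sum_x\mathbb E[T_x]\ge\frac{\ln(1/\delta)}{16000}\left[\sum_{k\le m}\psi_k+\frac12\sum_{3m\le i\le N'}\varphi_i\right].$$

Monotonicity also gives

$$\sum_{i\le S}\psi_i\le7\sum_{k\le m}\psi_k,\qquad\sum_{i<3m}\varphi_i\le3\sum_{k\le m}\psi_k,\qquad\sum_{i\le N}\varphi_i\le\frac72\sum_{i\le N'}\varphi_i.$$

So the bracket is at least a universal constant times $\Phi$. $\square$

Since $\epsilon$-optimal policies are $\epsilon$-correct, Theorem 3 matches both upper bounds. Taking all gaps equal settles the dependence on the smallest gap.

**Corollary.** *Let $S\ge5$, $A\ge2$, $\gamma\ge1/2$, $0<g\le R_{max}/50$ and $\delta\le1/(SA\ln(8V_{max}/g))$. Among MDPs with smallest gap at least $g$, the worst-case number of queries that a sound algorithm needs to return the optimal policy with probability $1-\delta$ is*

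$$\Theta\!\left(\frac{R_{max}^2\,SH^2(A+H)}{g^2}\,\ln\frac1\delta\right).$$

*The upper bound is attained without knowing $g$.*

This is smaller by a factor of order $\min\{A,H\}$ than the minimax budget for accuracy $\epsilon=g$. The saving that Brunskill anticipated thus persists even against a user who guesses the right tolerance in advance.

It does require unequal sampling. In the proof of Theorem 3, a single base row needs order $R_{max}^2H^3/g^2$ queries. Any scheme that samples all pairs equally must pay this $SA$ times.

Table 1 compares the bounds on three profiles.

*Table 1: Total queries, omitting constants and logarithms, with $R_{max}=1$. In the middle column, variances are replaced by their worst-case values.*

| Profile | Zanette et al. (2019) | This paper (tight) |
|---|---|---|
| All gaps $g$; $\epsilon=0$ | $SH^2(A+H)/g^2+S^2AH^2$ | $SH^2(A+H)/g^2$ |
| One gap $g$, others constant; $\epsilon=0$ | $SH^3/g^2+S^2AH^2$ | $H^3/g^2+SH^2(A+H)$ |
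| All gaps $\epsilon/\sqrt H$; $\epsilon$-optimal policy | $SAH^3/\epsilon^2+S^2AH^2$ | $(SH^3+SAH^{5/2})/\epsilon^2$ |

## Conclusion

We determined how the amount of training needed to trust a policy depends on the gaps of an MDP. One algorithm attains Equation 1 on every profile, and no bound in terms of $S$, $H$ and the gaps can improve it beyond a logarithm. The same formula governs $\epsilon$-optimal policies for $\epsilon\le R_{max}$. We have not proved this last statement for larger tolerances.

The results assume that any pair can be queried, and the constants are not optimized. Individual MDPs may also be easier than their gaps suggest. Combining Equation 1 with variance information, and extending it to a single trajectory, remain open.
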